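# Recoverability of Unregistered Spectral Image Fusion: Slices, Planes, and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Shrestha, and Fu showed that both super-resolution images can be recovered from an unregistered pair of hyperspectral and multispectral images. Their guarantee has an unmixing part and an adversarial learning part. This paper gives a short proof of each. The unmixing part previously relied on De Lathauwer's uniqueness theorem for block-term decompositions. Here the required uniqueness is proved from scratch, by counting the sparsest slices of the tensor and examining those that lie in one plane. No permutation lemma, induction, or eigendecomposition is used, and the dimension conditions are slightly weaker. The adversarial part reduces to the observation that every connected open latent set meets its own image. The invertibility that this part implicitly assumes is shown to be necessary.

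**Index Terms.** Unregistered image fusion, block-term decomposition, Kruskal's theorem, distribution matching, recoverability.

## I. Introduction

A *hyperspectral image* (HSI) has many bands and coarse pixels, whereas a *multispectral image* (MSI) has few bands and fine pixels. Fusion seeks a *super-resolution image* (SRI) with the advantages of both. When the two images are not registered, each has its own SRI. Song, Shrestha, and Fu [1] recover the first by coupled unmixing, called *multispectral super-resolution* (MSR). They recover the second by distribution matching, called *hyperspectral super-resolution* (HSR). Their main result, [1, Theorems 1 and 2], asserts that both stages are exact.

**Challenges.** Two features make the existing proof hard to check.

(i) *Imported Tensor Uniqueness.* The MSR proof follows [2] in citing De Lathauwer's theorem [3], which contains nearly all of the difficulty. That theorem builds on Kruskal's permutation lemma [4] and on a companion paper about partitioned matrices.

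(ii) *Implicit Regularity.* The HSR proof adapts an argument of Shrestha and Fu [5]. It uses properties of the learned map that the theorem does not list.

**Contributions.** This work gives complete proofs of both parts.

- *A Direct Proof of MSR Recoverability.* The only rank estimate we import is Sylvester's inequality. Treating the total abundance as one more band removes the scaling argument and weakens the hypotheses. This is the main new argument.
- *A Short Proof of HSR Recoverability.* We condense the idea of [5] into one step in the latent space, under the regularity used in [1]. A counterexample shows that injectivity of the learned map cannot be dropped.

Appendices A–C contain the whole proof of the main result. Appendices D and E give supplements on which it does not depend.

**Notation.** We write $[R]=\{1,\dots,R\}$. The symbols $\circ$ and $\bullet$ denote the outer product and composition, ${\rm col}(\mathbf S)$ is the column space, and $\mathbf f_\#\mu$ is the push-forward of a measure. An $m$-set is a subset of $[R]$ with $m$ elements.

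## II. Background and Problem Statement

### A. Signal Model

Following [1], the two images share $R$ materials with spectra $\mathbf c_r\in\mathbb R^{K^{\rm H}}$:

$$
\underline{\mathbf Y}^{\rm H}=\sum_{r=1}^R\mathbf S_r^{\rm H}\circ\mathbf c_r,\qquad
\underline{\mathbf Y}^{\rm M}=\sum_{r=1}^R\mathbf S_r^{\rm M}\circ(\mathbf P\mathbf c_r).\tag{1}
$$

The matrix $\mathbf P\in\mathbb R^{K^{\rm M}\times K^{\rm H}}$ is known. For ${\rm X}\in\{{\rm H},{\rm M}\}$, the abundance maps factor as

$$
\mathbf S_r^{\rm X}=\mathbf A_r^{\rm X}(\mathbf B_r^{\rm X})^\top,\qquad
\mathbf A_r^{\rm X}\in\mathbb R^{I^{\rm X}\times L^{\rm X}},\quad
\mathbf B_r^{\rm X}\in\mathbb R^{J^{\rm X}\times L^{\rm X}}.\tag{2}
$$

The MSR target is $\underline{\mathbf Y}^{\rm M}_{\rm SRI}=\sum_r\mathbf S_r^{\rm M}\circ\mathbf c_r$. The HSR target $\underline{\mathbf Y}^{\rm H}_{\rm SRI}$ is obtained from $\underline{\mathbf Y}^{\rm H}$ by replacing each $\mathbf S_r^{\rm H}$ with its high-resolution version.

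### B. Existing Uniqueness Proofs

For rank-one abundance maps, uniqueness of (1) is Kruskal's theorem [4]. Several proofs are available in that case. Landsberg [6] shortens the route through the permutation lemma, and Rhodes [7] uses induction and simultaneous diagonalization. Lovitz and Petrov [8] use a splitting theorem. Sivan [9] uses alternating contractions and a theorem of Lovász on generic sections.

The closest works, also for rank-one terms, are [10] and [11]. Domanov and De Lathauwer [10] reduce the third mode to its Kruskal rank, compute the sparsest slices, and apply generalized eigendecompositions to pairs of them. Taveira Blomenhofer and Lovitz [11] count the components of a variety of low-rank slices. They then reconstruct each factor by an inductive lemma on subspace arrangements and align the resulting permutations.

Our reduction and our counting step use these ideas. The difference is the next step, where one intersection of column spaces recovers whole terms of any common rank $L$. This replaces the reconstruction and alignment stages.

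## III. MSR via Sparsest Slices

### A. Problem Formulation

The criterion of [1] is

$$
\min\ \Big\|\underline{\mathbf Y}^{\rm H}-\sum_r\widehat{\mathbf S}_r^{\rm H}\circ\widehat{\mathbf c}_r\Big\|_{\rm F}^2
+\Big\|\underline{\mathbf Y}^{\rm M}-\sum_r\widehat{\mathbf S}_r^{\rm M}\circ(\mathbf P\widehat{\mathbf c}_r)\Big\|_{\rm F}^2,\tag{3}
$$

subject to ${\rm rank}(\widehat{\mathbf S}_r^{\rm X})\le L^{\rm X}$, nonnegativity, and $\sum_r\widehat{\mathbf S}_r^{\rm X}=\mathbf 1\mathbf 1^\top$. In the model of [1] the ground truth is feasible. Every optimal solution therefore has zero loss and satisfies

$$
\sum_r\widehat{\mathbf S}_r^{\rm X}=\sum_r\mathbf S_r^{\rm X},\qquad {\rm X}\in\{{\rm H},{\rm M}\}.\tag{4}
$$

### B. MSR Recoverability

**Theorem 1 (MSR Recoverability).** *Under (1)–(2), let the $\mathbf A_r^{\rm X}$, $\mathbf B_r^{\rm X}$, and $\mathbf c_r$ have a joint absolutely continuous distribution, and let $\mathbf P$ have full row rank. Suppose that, for ${\rm X}\in\{{\rm H},{\rm M}\}$,*

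$$
\min(\lfloor I^{\rm X}/L^{\rm X}\rfloor,R)+\min(\lfloor J^{\rm X}/L^{\rm X}\rfloor,R)+\min(K^{\rm X}+1,R)\ge 2R+2.\tag{5}
$$

*Then, almost surely, every tuple that obeys the rank bounds, has zero loss in (3), and satisfies (4) is of the form*

$$
\widehat{\mathbf S}_r^{\rm H}=\mathbf S_{\pi(r)}^{\rm H},\qquad
\widehat{\mathbf S}_r^{\rm M}=\mathbf S_{\pi(r)}^{\rm M},\qquad
\widehat{\mathbf c}_r=\mathbf c_{\pi(r)}\tag{6}
$$

*for one permutation $\pi$. In particular, $\sum_r\widehat{\mathbf S}_r^{\rm M}\circ\widehat{\mathbf c}_r=\underline{\mathbf Y}^{\rm M}_{\rm SRI}$.*

This contains [1, Theorem 1], which has $K^{\rm X}$ in place of $K^{\rm X}+1$ and also assumes $K^{\rm M}\ge2$ and $I^{\rm X}J^{\rm X}\ge(L^{\rm X})^2R$.

The proof is in Appendices A and B. In outline, a count shows that the sparsest slices of the true decomposition are equally sparse in any competing one. Such slices can be chosen to lie in a plane, where a nonzero linear form vanishes in only one direction. This confines each competing term to the column space of a single true term.

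**Remark 1.** We state the theorem with (4) because an absolutely continuous draw satisfies the literal sum-to-one identity with probability zero. The proof in [1] also uses that identity only through (4). Our formulation implies the printed one and avoids this degeneracy.

## IV. HSR via Latent Fixed Points

### A. Patch-based Distribution Matching

We recall the model of [1].

**Assumption 1 (Patch Model).** Patches are sampled at a random location with a uniform angle $\theta\in[0,2\pi]$. Given $\theta$, material $r$ has a latent vector $\mathbf z_r\in\mathcal Z\subseteq\mathbb R^d$ with law $\mu_{r,\theta}$, whose density $p(\mathbf z_r|\theta)$ is continuous in $\theta$. Its low- and high-resolution abundance patches are $\mathbf g^{\rm H}(\mathbf z_r)$ and $\mathbf g^{\rm M}(\mathbf z_r)$. Each $\mathbf g^{\rm X}$ is a continuous bijection onto its patch domain.

Let $\mu_r=\frac1{2\pi}\int_0^{2\pi}\mu_{r,\theta}\,d\theta$ and $p_r^{\rm X}=\mathbf g^{\rm X}_\#\mu_r$. The true super-resolution map is $\mathbf f^\star=\mathbf g^{\rm M}\bullet(\mathbf g^{\rm H})^{-1}$. With infinitely many samples and unrestricted discriminators, the learning criterion is

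$$
\min_{\mathbf f}\max_{\{d_r\}}\ \sum_{r=1}^R\Big(\mathbb E_{\mathbf m\sim p_r^{\rm M}}\log d_r(\mathbf m)+\mathbb E_{\mathbf q\sim p_r^{\rm H}}\log\big(1-d_r(\mathbf f(\mathbf q))\big)\Big).\tag{7}
$$

By [12, Theorem 1], the maximum of the $r$th summand is at least $-\log4$, with equality exactly when $\mathbf f_\#p_r^{\rm H}=p_r^{\rm M}$. Since $\mathbf f^\star$ attains equality for every $r$, so does every optimal $\widehat{\mathbf f}$.

**Assumption 2 (Sufficiently Diverse Abundances).** For any disjoint, nonempty, connected open sets $\mathcal A,\mathcal B\subseteq\mathcal Z$, some $r$ satisfies $\mu_{r,\theta}(\mathcal A)\ne\mu_{r,\theta}(\mathcal B)$ for all $\theta$.

We also make explicit the conventions under which [1] argues.

**Assumption 3 (Regularity).** In their relative topologies, $\mathcal Z$ is locally connected, $\mathbf g^{\rm H}$ and $\mathbf g^{\rm M}$ have continuous inverses, and $\widehat{\mathbf f}$ is a continuous, injective, open map between the patch domains.

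Step 3 of the proof of [1, Theorem 2] uses these properties. It takes a small connected neighborhood, transports it through $(\mathbf g^{\rm M})^{-1}$, and treats its image under the error map as an open set of equal mass.

### B. HSR Recoverability

**Theorem 2 (HSR Recoverability).** *Suppose that (6) is attained, that $\widehat{\mathbf f}$ is optimal for (7), and that Assumptions 1–3 hold. Then $\widehat{\mathbf f}=\mathbf f^\star$. Hence, if $\mathbf q_1,\dots,\mathbf q_R$ are the HSI abundance patches at any location and angle, the corresponding patch of $\underline{\mathbf Y}^{\rm H}_{\rm SRI}$ is $\sum_r\widehat{\mathbf f}(\mathbf q_r)\circ\mathbf c_r$.*

The proof is in Appendix C. The convention that $\widehat{\mathbf f}$ is invertible costs no valid generality in the following sense: with continuity alone, the statement is false.

**Proposition 1.** *There is a model with $\mathcal Z=[0,1]$ and $\mathbf g^{\rm H}=\mathbf g^{\rm M}={\rm id}$, satisfying Assumptions 1 and 2, in which (7) has a continuous non-injective optimal solution.*

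The argument for Theorem 2 also gives a robust version.

**Theorem 3 (Robust HSR Recoverability).** *In Theorem 2, let $\mathcal Z$ be connected and $\mathbf g^{\rm M}$ be $\alpha$-Lipschitz. Weaken Assumption 2 by allowing it to fail for pairs $(\mathcal A,\mathcal B)$ in which both sets have diameter at most $\eta$. Then $\|\widehat{\mathbf f}(\mathbf q)-\mathbf f^\star(\mathbf q)\|_{\rm F}\le2\alpha\eta$ for all $\mathbf q$, and each SRI patch has error at most $2\alpha\eta\sum_r\|\mathbf c_r\|_2$.*

**Remark 2.** This is a corrected form of the supplementary result [1, Theorem 3], with a different constant. The hypothesis there restricts only pairs whose masses agree at one angle common to all $r$, which is not enough. To see this, take $\mathcal Z=(-1,1)$, identity generators, and the densities
$$\tfrac12,\qquad\tfrac12(1+z\cos\theta),\qquad\tfrac12(1+z\sin\theta).$$
Intervals with equal masses at a common angle have equal lengths and midpoints, so no disjoint pair is of this kind. Yet every $\mu_r$ is uniform, and $z\mapsto-z$ is optimal.

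## V. Conclusion

Both recoverability theorems of [1] have short elementary proofs. MSR follows from one rank inequality, one count, and one intersection of subspaces. HSR follows because the latent error map cannot move a connected open set off itself.

One limitation is inherited from [1]. The MSR guarantee concerns generic low-rank abundance maps, and uniqueness for maps constrained to sum exactly to one is a separate question.

## Appendix A: Uniqueness of the Decomposition

**Lemma 1.** *For $r\in[R]$, let $\mathbf S_r=\mathbf A_r\mathbf B_r^\top$, where $\mathbf A_r$ and $\mathbf B_r$ have $L$ columns, and let $\mathbf c_r\in\mathbb R^K$. Let $a,b,k\le R$ be integers with $a+b+k\ge2R+2$. Suppose that any $a$ of the $\mathbf A_r$ jointly have independent columns, that the same holds for any $b$ of the $\mathbf B_r$, and that any $k$ of the $\mathbf c_r$ are independent. If*

$$
\sum_{r=1}^R\mathbf S_r\circ\mathbf c_r=\sum_{j=1}^R\widehat{\mathbf S}_j\circ\widehat{\mathbf c}_j,\qquad{\rm rank}(\widehat{\mathbf S}_j)\le L,\tag{8}
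$$

*then the two sums have the same terms, up to order.*

For $L=1$, this is Kruskal's theorem over $\mathbb R$.

*Proof.* Put $m=R-k+1$. Then $a+b\ge R+m+1$, so $a,b\ge m+1$. Sylvester's inequality states that ${\rm rank}(\mathbf X\mathbf Z)\ge{\rm rank}(\mathbf X)+{\rm rank}(\mathbf Z)-N$ when $\mathbf X$ has $N$ columns. If exactly $n$ of the weights $w_r$ are nonzero, it gives

$$
{\rm rank}\Big(\sum_rw_r\mathbf S_r\Big)\ge L\big(\min(a,n)+\min(b,n)-n\big)\ge L\min(n,m+1).\tag{9}
$$

In particular, the $\mathbf S_r$ are linearly independent.

A generic linear map $\mathbb R^K\to\mathbb R^k$ keeps any $k$ of the $\mathbf c_r$ independent. Fix such a map, and let $\mathbf y_r$ and $\widehat{\mathbf y}_j$ be the images of $\mathbf c_r$ and $\widehat{\mathbf c}_j$. For $\mathbf x\in\mathbb R^k$, (8) gives two expressions for one *slice*:

$$
\mathbf Y(\mathbf x)=\sum_r(\mathbf x^\top\mathbf y_r)\,\mathbf S_r=\sum_j(\mathbf x^\top\widehat{\mathbf y}_j)\,\widehat{\mathbf S}_j.\tag{10}
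$$

Let $\sigma(\mathbf x)$ and $\widehat\sigma(\mathbf x)$ be the sets of indices with nonzero coefficient in the first and second sum. A nonzero $\mathbf x$ is orthogonal to at most $k-1$ of the $\mathbf y_r$, so $|\sigma(\mathbf x)|\ge m$. Moreover, each $m$-set equals $\sigma(\mathbf x)$ for exactly one $\mathbf x$ up to scale, namely the normal to the other $k-1$ vectors $\mathbf y_r$.

*Step 1): If $|\sigma(\mathbf x)|=m$, then $|\widehat\sigma(\mathbf x)|=m$.*

For each $m$-set $T$, choose $\mathbf x_T\ne\mathbf 0$ orthogonal to the $k-1$ vectors $\widehat{\mathbf y}_j$ with $j\notin T$. By (9),

$$
Lm\le L\min(|\sigma(\mathbf x_T)|,m+1)\le{\rm rank}\,\mathbf Y(\mathbf x_T)\le L|\widehat\sigma(\mathbf x_T)|\le Lm.
$$

Thus $|\sigma(\mathbf x_T)|=m$ and $\widehat\sigma(\mathbf x_T)=T$. The second equality shows that no two $\mathbf x_T$ are proportional. There are $\binom Rm$ of them, so they exhaust the $\binom Rm$ directions with $|\sigma(\mathbf x)|=m$.

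*Step 2): Each $\mathbf S_r$ is a multiple of some $\widehat{\mathbf S}_j$.*

Fix an $(m+1)$-set $W$ containing $r$. Since $a\ge m+1$, the spaces $U_i={\rm col}(\mathbf A_i)$, $i\in W$, form a direct sum. For $s\in W$, choose $\mathbf x_s$ with $\sigma(\mathbf x_s)=W\setminus\{s\}$.

By (9), $\mathbf Y(\mathbf x_s)$ has rank $mL$, so its column space is $\bigoplus_{i\in W\setminus\{s\}}U_i$. By Step 1, its second expression in (10) has only $m$ terms. Their column spaces span at most $mL$ dimensions, and hence span exactly this space. Therefore

$$
\mathbf x_s^\top\widehat{\mathbf y}_j\ne0\quad\Longrightarrow\quad{\rm col}(\widehat{\mathbf S}_j)\subseteq\bigoplus_{i\in W\setminus\{s\}}U_i.\tag{11}
$$

The $\mathbf x_s$ are pairwise non-proportional, and they all lie in the plane orthogonal to the $k-2$ vectors $\mathbf y_i$ with $i\notin W$. So any two of them span that plane. Consequently, if $\mathbf x_s^\top\widehat{\mathbf y}_j\ne0$ for one $s$, then this holds for all $s\in W$ except possibly one, say $t$. Intersecting (11) over $s\ne t$ gives ${\rm col}(\widehat{\mathbf S}_j)\subseteq U_t$.

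Now take $s\in W\setminus\{r\}$ and compare the two expressions for $\mathbf Y(\mathbf x_s)$. The first has $m$ nonzero terms, with columns in $m$ different summands $U_i$. The second has $m$ terms, each with columns in a single summand. Since the sum is direct, the two lists of terms coincide. The first list contains a nonzero multiple of $\mathbf S_r$, which proves the claim.

*Step 3): The terms agree.*

The $\mathbf S_r$ are independent, so Step 2 assigns distinct indices $j$ to distinct indices $r$. After relabeling, $\widehat{\mathbf S}_r=\lambda_r\mathbf S_r$ for all $r$. Then (8) reads $\sum_r\mathbf S_r\circ(\mathbf c_r-\lambda_r\widehat{\mathbf c}_r)=\mathbf 0$, and independence gives $\mathbf c_r=\lambda_r\widehat{\mathbf c}_r$. ∎

## Appendix B: Proof of Theorem 1

Condition (4) supplies an extra band in which every spectrum equals one. Together with zero loss, it gives

$$
\sum_r\widehat{\mathbf S}_r^{\rm H}\circ\begin{bmatrix}1\\ \widehat{\mathbf c}_r\end{bmatrix}=\sum_r\mathbf S_r^{\rm H}\circ\begin{bmatrix}1\\ \mathbf c_r\end{bmatrix},\qquad
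\sum_r\widehat{\mathbf S}_r^{\rm M}\circ\begin{bmatrix}1\\ \mathbf P\widehat{\mathbf c}_r\end{bmatrix}=\sum_r\mathbf S_r^{\rm M}\circ\begin{bmatrix}1\\ \mathbf P\mathbf c_r\end{bmatrix}.
$$

Almost surely, Lemma 1 applies to both identities, with $a,b,k$ the three terms of (5). Indeed, it suffices that finitely many minors be nonzero, and each is a nonzero polynomial in the random entries. This is clear for the blocks $\mathbf A_r^{\rm X}$ and $\mathbf B_r^{\rm X}$. For the extended spectra, choose them to form a Vandermonde matrix, which is possible in both identities because $\mathbf P$ is onto.

Hence the terms agree up to permutations $\pi$ and $\pi'$. The first band gives $\widehat{\mathbf S}_r^{\rm H}=\mathbf S_{\pi(r)}^{\rm H}$ and $\widehat{\mathbf S}_r^{\rm M}=\mathbf S_{\pi'(r)}^{\rm M}$. These matrices are nonzero, so the other bands give $\widehat{\mathbf c}_r=\mathbf c_{\pi(r)}$ and $\mathbf P\widehat{\mathbf c}_r=\mathbf P\mathbf c_{\pi'(r)}$. The vectors $\mathbf P\mathbf c_r$ are almost surely distinct, so $\pi=\pi'$. ∎

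## Appendix C: Proof of Theorem 2

The permutation in (6) only relabels the materials. Put $\mathbf h=(\mathbf g^{\rm M})^{-1}\bullet\widehat{\mathbf f}\bullet\mathbf g^{\rm H}$. This map is continuous, injective, and open, and optimality says that it preserves every $\mu_r$.

Let $\mathcal A$ be nonempty, connected, and open. Then so is $\mathbf h(\mathcal A)$, and $\mu_r(\mathbf h(\mathcal A))=\mu_r(\mathcal A)$ by injectivity. The function $\theta\mapsto\mu_{r,\theta}(\mathcal A)-\mu_{r,\theta}(\mathbf h(\mathcal A))$ thus has mean zero. It is continuous by Scheffé's lemma (pointwise convergence of probability densities implies $L^1$ convergence). Therefore

$$
\text{for every }r\text{ there is a }\theta\text{ with }\mu_{r,\theta}(\mathcal A)=\mu_{r,\theta}(\mathbf h(\mathcal A)).\tag{12}
$$

By Assumption 2, $\mathcal A$ must meet $\mathbf h(\mathcal A)$. Shrinking $\mathcal A$ to any point $\mathbf z$ yields points $\mathbf z_n\to\mathbf z$ with $\mathbf h(\mathbf z_n)\to\mathbf z$. Hence $\mathbf h(\mathbf z)=\mathbf z$, that is, $\widehat{\mathbf f}=\mathbf f^\star$. The patch formula follows from $\mathbf f^\star(\mathbf g^{\rm H}(\mathbf z_r))=\mathbf g^{\rm M}(\mathbf z_r)$. ∎

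## Appendix D: Proof of Theorem 3

This is a version of the robustness argument of [5]. With $\mathbf h$ as above, suppose that $\epsilon=\|\mathbf h(\mathbf z)-\mathbf z\|_2/2$ exceeds $\eta$. Let $\mathcal A$ be the connected component of $\mathbf z$ in the open set

$$
\mathcal O=\{\mathbf z'\in\mathcal Z:\ \|\mathbf z'-\mathbf z\|_2<\epsilon,\ \|\mathbf h(\mathbf z')-\mathbf h(\mathbf z)\|_2<\epsilon\}.
$$

Then $\mathcal A$ is open and disjoint from $\mathbf h(\mathcal A)$. By (12), both sets have diameter at most $\eta<\epsilon$. The closure of $\mathcal A$ in $\mathcal Z$ therefore lies in $\mathcal O$, so it equals $\mathcal A$. Since $\mathcal Z$ is connected, $\mathcal A=\mathcal Z$, contradicting $\mathbf h(\mathbf z)\notin\mathcal A$.

Thus $\|\mathbf h(\mathbf z)-\mathbf z\|_2\le2\eta$ everywhere. For $\mathbf q=\mathbf g^{\rm H}(\mathbf z)$, we have $\widehat{\mathbf f}(\mathbf q)-\mathbf f^\star(\mathbf q)=\mathbf g^{\rm M}(\mathbf h(\mathbf z))-\mathbf g^{\rm M}(\mathbf z)$. The Lipschitz bound and the triangle inequality finish the proof. ∎

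## Appendix E: Proof of Proposition 1

Let $h:[0,1]\to[0,1]$ be the continuous zigzag with ten linear branches of equal length, each onto $[0,1]$. Through the inverse branches, a word $w$ of digits codes a closed cell $[w]$ of length $10^{-|w|}$. Infinite words code points, and $h$ acts as the shift. We construct $h$-invariant measures that satisfy Assumption 2.

*Step 1): A countable family.* Take a two-element digit set $D$ and a word $w$ with $1\le|w|\le n$. Form the sequence $w\xi_1w\xi_2\cdots$, with the $\xi_i$ independent and uniform on $D^n$. Let $\nu_{w,D,n}$ be the sum of the laws of the points coded by its shifts by $0,\dots,|w|+n-1$. This measure is $h$-invariant. At least half of each period is random, so it gives each interval $I$ mass $O(|I|^\gamma)$, where $\gamma=\frac12\log_{10}2$.

*Step 2): The family separates disjoint open intervals $I,J$.* At most eight one-digit cells contain an endpoint of $I$ or $J$. Let $D$ consist of two other digits, and choose a nonempty word $u$ with $[u]\subset I$.

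Next choose a nonempty word $v$ over $D$ such that no cell $[u'v]$, with $u'$ a nonempty suffix of $u$, contains an endpoint. This excludes at most $8|u|$ words of each length, so it is possible. Put $w=uv$ and $n=|w|$, and let $w'$ be $w$ without its first digit.

The function $\phi=1_I-1_J$ is constant on the cell of every nonempty suffix of $w$, and on the two cells of $D$. All contributions but one therefore cancel in
$$\int\phi\,d\nu_{w,D,n}-\int\phi\,d\nu_{w',D,n}=\phi|_{[w]}=1.$$
So one of the two measures separates $I$ from $J$.

*Step 3): Finitely many measures suffice.* We use a covering argument in the style of [13]. Enumerate the family and rescale it so that $\nu_j(I)\le2^{-j}|I|^\gamma$ for $j\ge1$. Take $R>4/\gamma$ and $\mu_r=\sum_jt_{rj}\nu_j$, with the $t_{rj}$ independent and uniform on $[0,1]$.

Fix $j$ and $\delta>0$. The pairs $(I,J)$ with $|\nu_j(I)-\nu_j(J)|\ge\delta$ contain an $\epsilon$-net of size $O(\epsilon^{-4})$, with distance measured by the endpoints. If one such pair has $\mu_r(I)=\mu_r(J)$ for all $r$, then at some net point all $R$ differences have magnitude at most $4\epsilon^\gamma$. At a fixed net point this has probability at most $(8\epsilon^\gamma/\delta)^R$, as is seen by conditioning on all coefficients except $t_{1j},\dots,t_{Rj}$.

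Letting $\epsilon\to0$ shows that such a pair exists with probability zero. By Step 2 and a countable union over $j$ and $\delta$, the $\mu_r$ almost surely separate all disjoint open intervals.

Normalize the $\mu_r$. Their average has no atoms and, by separation, charges every open interval. Its distribution function is therefore a homeomorphism of $[0,1]$. In that coordinate the average is Lebesgue measure, so each $\mu_r$ has a density. With $\mu_{r,\theta}=\mu_r$, Assumptions 1 and 2 hold, and the transformed $h$ is optimal and non-injective. ∎
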